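\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assump}{Assumption (SRC)}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tail}{\bar\Phi}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Unfolding a Point Source with a Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic test of an unfolding method is whether it maps the noisy image of a point source back to a point. We apply this test to unfolding with a quadratic Wasserstein loss, as formulated by Craig, Faktor, and Nachman, for Gaussian noise on $\R^d$ and $n$ independent measurements. The unfolded measure ranges over all probability measures, with no penalty and no constraint on its support. We prove that the probability that it is exactly one Dirac mass tends to zero if $d\le3$, stays away from zero and one if $d=4$, and tends to one if $d\ge5$. For the maximum likelihood solution targeted by Richardson--Lucy deconvolution, this probability tends to zero in every dimension.

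Exact recovery comes with a resolution limit, which we determine sharply. For $d\ge5$, two equal sources at distance $\Delta n^{-1/d}$ are merged into one atom if $\Delta<2\sqrt{b_d}$ and are not if $\Delta>2\sqrt{b_d}$, where $b_d$ is an explicit multiple of the random matching constant. The proofs rest on an exact formula for the dual certificate of a Dirac mass, and on estimates for the optimal map from a Gaussian to its sample that hold in every direction and out to the most extreme data point.
\end{abstract}

\section{Introduction}

An unfolding method should undo the blurring caused by a detector without inventing structure. Craig, Faktor, and Nachman \cite{CFN} proposed to do this by optimal transport (OT). Given a Markov kernel $\rho$ and measured data $\nu$, they set $\nu_\sigma=\int\rho_x\,d\sigma(x)$ and minimize the Wasserstein distance from $\nu_\sigma$ to $\nu$. We study the case of quadratic cost, Gaussian noise, and empirical data:
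\begin{equation}\label{OT}
\sigma_*\in\argmin_{\sigma\in\mathcal P(\R^d)}W_2^2(\nu_\sigma,\nu),\qquad
\rho_x=\mathcal N(x,I),\qquad \nu=\frac1n\sum_{i=1}^n\delta_{Y_i}.
\end{equation}
A minimizer exists by \cite[Theorem 1.1]{CFN}. The established alternative is the nonparametric maximum likelihood estimator (MLE), which Richardson--Lucy deconvolution is designed to compute.

The present work asks what \eqref{OT} does with the simplest signal. \emph{If the measurements come from one point source, is $\sigma_*$ one point?} The MLE is not, because it fits sampling fluctuations with spurious atoms. Since \eqref{OT} contains nothing that visibly promotes sparsity, one might expect the same of $\sigma_*$.

In dimension five and higher, the opposite is true. Transport from a smooth density to $n$ points collapses a cell of width about $n^{-1/d}$ onto each point. We show that the cost of this collapse acts as a penalty of order $n^{-2/d}$ against any second atom, while the gain from fitting fluctuations is of order $n^{-1/2}$. The difficulty is that a second atom may have arbitrarily small mass and lie anywhere. The penalty must therefore win at every location, including the tails, where the cells are large and irregular.

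\subsection{Relation to Previous Work}
Minimum Wasserstein estimators were studied by Bassetti, Bodini, and Regazzini \cite{BBR}, Bernton et al.\ \cite{BJGR}, and Garc\'ia Trillos, Jaffe, and Sen \cite{GJS}, with an emphasis on parametric models. Lasserre \cite{Las} considered projection onto Gaussian mixtures, and \cite{CFN} treats existence, uniqueness, and computation for general kernels. Rigollet and Weed \cite{RW} showed that projection in entropic transport cost performs a Gaussian deconvolution. The loss of variance in Theorem~\ref{thm:res} below resembles this effect, with sampling in the role of the entropy. To our knowledge, exact recovery of an atom by \eqref{OT} has not been considered.

The closest results concern the MLE. Lindsay \cite{Lin} gave its optimality condition, and Hartigan \cite{Har} showed that the likelihood ratio against a single Gaussian diverges. Polyanskiy and Wu \cite{PW} proved that on the line the MLE has $O(\log n)$ atoms for subgaussian data, and Han, Shen, and Wu \cite{HSW} study this self-regularization in all dimensions. For a point source, Soloff, Guntuboyina, and Sen \cite{SGS} bounded the $W_2$ error of the MLE by $n^{-1/4}$, up to logarithms. Zhang and Volgushev \cite{ZV} obtained $n^{-1/4}$ for all finitely supported sources on a compact parameter set. Consistent estimators of the number of atoms use a penalty, a test, or a merging step; see \cite{GN} and its references. For a point source in dimension $d\ge5$, we show that \eqref{OT} finds the exact number of atoms, with error $n^{-1/2}$, and without any such device.

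Our analysis also draws on random matching. The crossover between $n^{-2/d}$ and $n^{-1/2}$ at $d=4$ is familiar from the estimation of the transport \emph{cost} \cite{CRLVP}. We use two results on that cost. Write $\gamma=\rho_0$, both for the measure and for its density, and let $\mu^{(n)}$ be the empirical measure of $n$ independent samples from $\mu$. Ledoux and Zhu \cite{LZ} proved that
\begin{equation}\label{LZ}
\E W_2^2(\gamma,\gamma^{(n)})\le C_dn^{-2/d},\qquad d\ge3 .
\end{equation}
Huesmann, Goldman, and Trevisan \cite{HGT}, closing a gap between the upper and lower bounds of \cite{BB,DSS}, proved that the rescaled cost converges. We need the following case. For $d\ge5$ there is $\mathfrak c_d\in(0,\infty)$ such that, if $\mu$ has moments of all orders and a bounded, a.e.\ continuous density $f$, then
\begin{equation}\label{HGT}
n^{2/d}\,\E W_2^2(\mu,\mu^{(n)})\to\mathfrak c_d\int f^{1-2/d}.
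\end{equation}
These global results give no lower bound on the displacement in a prescribed direction far in the tails. Section~\ref{sec:far} supplies such bounds. Finally, proving exact recovery by checking a dual certificate near and far from the true atom is a standard strategy in super-resolution; see Duval and Peyr\'e \cite{DP}.

\subsection{Main Results}
Let $m$ denote the mean of $\nu$. Every minimizer of \eqref{OT} has mean $m$, so $\delta_m$ is the only Dirac mass that can be optimal.

\begin{theorem}\label{thm:point}
Let $Y_1,\dots,Y_n$ be independent with law $\rho_{x_0}$. Let $p_n$ be the probability that $\delta_m$ is the unique minimizer of \eqref{OT}, and let $q_n\ge p_n$ be the probability that it is a minimizer.
\begin{enumerate}[label=(\roman*)]
\item If $d\le3$, then $q_n\to0$.
\item If $d=4$, then $0<\liminf p_n\le\limsup q_n<1$.
\item If $d\ge5$, then $p_n\to1$.
\end{enumerate}
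\end{theorem}

Figure~\ref{fig} compares this with the MLE. In case (iii), $W_2(\sigma_*,\delta_{x_0})$ is of order $n^{-1/2}$. No estimator can beat $n^{-1/4}$ uniformly near a point source \cite{Chen}, so there must be a price at nearby sources. To determine it, we consider sources whose size is that of a transport cell.

\begin{figure}[h]
\[
\begin{array}{|c|c|c|c|}
\hline
\text{Single atom?} & d\le3 & d=4 & d\ge5\\ \hline
\text{OT (Thm.~\ref{thm:point})} & \text{No} & \text{Sometimes} & \text{Yes}\\ \hline
\text{MLE (Rem.~\ref{rem:MLE})} & \text{No} & \text{No} & \text{No}\\ \hline
\end{array}
\]
\caption{Whether a point source is unfolded to a point, as $n\to\infty$.}\label{fig}
\end{figure}

\begin{assump}
The $Y_i$ are independent with law $\mu_n:=\nu_{\tau_n}$, where $\tau_n=(n^{-1/d}\,\id)\#\tau$ and $\tau$ is a fixed, compactly supported probability measure with mean zero and covariance $\Sigma$.
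\end{assump}

For $d\ge5$, define
\[
b_d:=\frac{\mathfrak c_d}{d}\int\gamma^{1-2/d}=\frac{2\pi\mathfrak c_d}{d}\Big(\frac d{d-2}\Big)^{d/2}.
\]

\begin{theorem}\label{thm:res}
Suppose that $d\ge5$ and (SRC) holds.
\begin{enumerate}[label=(\roman*)]
\item If all eigenvalues of $\Sigma$ are less than $b_d$, then $\delta_m$ is the unique minimizer of \eqref{OT} with probability tending to one.
\item For every $\Sigma$, in probability and uniformly over minimizers,
\[
n^{2/d}\Cov(\sigma_*)\to(\Sigma-b_dI)_+,
\]
where $(\cdot)_+$ replaces negative eigenvalues by zero.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $d\ge5$, and let the source consist of two equal atoms at distance $\Delta n^{-1/d}$. The probability that \eqref{OT} returns a Dirac mass tends to one if $\Delta<2\sqrt{b_d}$, and to zero if $\Delta>2\sqrt{b_d}$.
\end{corollary}

\begin{remark}
This limit is imposed by the loss function. The data do determine $\Sigma$, since $n^{2/d}(\Cov(\nu)-I)\to\Sigma$. One motivation for \eqref{OT} is that it requires no bins. Recall that Sheppard's correction for bins of width $h$ subtracts $h^2/12$ from each variance. By Theorem~\ref{thm:res}(ii), OT unfolding applies this correction, with $h=\sqrt{12b_d}\,n^{-1/d}$, to data that were never binned.
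\end{remark}

The ordering of the two rows of Figure~\ref{fig} holds for every data set. This follows from a Pythagorean inequality for the likelihood, which the Wasserstein projection turns out to satisfy.

\begin{theorem}\label{thm:KL}
For any $d$, any data, any minimizer $\sigma_*$ of \eqref{OT}, and any $x_0\in\R^d$,
\[
{\rm KL}(\nu_{\sigma_*}|\rho_{x_0})\le\int\log\frac{d\nu_{\sigma_*}}{d\rho_{x_0}}\,d\nu .
\]
In particular, if a Dirac mass is an MLE, then it is the unique minimizer of \eqref{OT}.
\end{theorem}

The limit \eqref{HGT} is used only for Theorem~\ref{thm:res}.

\subsection{Future work}
We do not treat several sources at fixed distinct locations, the existence of $\lim p_n$ when $d=4$, or the borderline case of Theorem~\ref{thm:res}(i). Our estimates in the tails gain only small powers of $\log n$, so they give no useful bound at practical sample sizes. All results concern exact minimizers for an exactly known Gaussian kernel. It would be useful to know how much of the effect survives the entropic regularization and the sampled kernels of the algorithm in \cite{CFN}.

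\subsection{Outline}
In \S\ref{sec:opt} we derive the certificate and prove Theorem~\ref{thm:KL}. In \S\ref{sec:far} we show that the certificate is negative far from the source. Theorems~\ref{thm:point} and~\ref{thm:res} are proved in \S\ref{sec:point} and \S\ref{sec:res}. A lemma on the distribution of the sample is proved in the Supplementary Material.

\section{Optimality Conditions}\label{sec:opt}

\subsection{Characterization of minimizers}
In this section the data are arbitrary. Let $\mathcal F(\sigma)=W_2^2(\nu_\sigma,\nu)$, which is finite exactly when $\sigma$ has a finite second moment. For such $\sigma$, Brenier's theorem gives a unique convex $u_\sigma$ with $u_\sigma(0)=0$ whose gradient $T_\sigma$ pushes $\nu_\sigma$ to $\nu$. It is a maximum of affine functions with slopes $Y_i$. Define
\[
v_\sigma=T_\sigma-\id,\qquad G_\sigma(x)=\int u_\sigma\,d\rho_x-\frac{|x|^2}2 .
\]
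Then
\begin{equation}\label{dG}
\nabla G_\sigma(x)=\int v_\sigma\,d\rho_x,\qquad \nabla^2G_\sigma(x)=\int v_\sigma(z)(z-x)^T\,d\rho_x(z).
\end{equation}
Young's inequality $z\cdot y\le u_\sigma(z)+u_\sigma^*(y)$ is an equality at $y=T_\sigma(z)$. Integrating it against an optimal plan between $\nu_{\sigma'}$ and $\nu$ gives
\begin{equation}\label{subgrad}
\mathcal F(\sigma')\ge\mathcal F(\sigma)-2\int G_\sigma\,d(\sigma'-\sigma).
\end{equation}
The following is the analogue of Lindsay's condition for the MLE.

\begin{proposition}\label{prop:opt}
The measure $\sigma$ is a minimizer of \eqref{OT} if and only if every point of $\supp\sigma$ maximizes $G_\sigma$. Every minimizer has mean $m$ and is supported in the convex hull of the data.
\end{proposition}

\begin{proof}
Sufficiency follows from \eqref{subgrad}. Conversely, let $\sigma$ be a minimizer and let $\sigma_t=(1-t)\sigma+t\delta_x$. Inequality \eqref{subgrad}, based at $\sigma_t$, gives $G_{\sigma_t}(x)\le\int G_{\sigma_t}d\sigma$. The functions $u_{\sigma_t}$ are uniformly Lipschitz. Along any locally uniformly convergent subsequence with $t\to0$, their gradients converge a.e. Hence the gradient of the limit pushes $\nu_\sigma$ to $\nu$, and the limit is $u_\sigma$. Thus $G_\sigma(x)\le\int G_\sigma d\sigma$ for all $x$, which proves necessity. By \eqref{dG}, we then have $x=\int T_\sigma d\rho_x$ on $\supp\sigma$, and the last assertion follows.
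\end{proof}

Throughout, we write
\[
e_x(z)=\frac{d\rho_x}{d\gamma}(z)=e^{x\cdot z-|x|^2/2},\qquad \beta(s)=e^s-1-s\ge\tfrac13\min(s^2,1).
\]

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
By translation, assume $x_0=0$. Let $\sigma=\sigma_*$ and $f=d\nu_\sigma/d\gamma=\int e_x\,d\sigma(x)$. The function $\log f$ is convex and Lipschitz. By \eqref{dG} and Proposition~\ref{prop:opt},
\[
\int\nabla\log f\cdot v_\sigma\,d\nu_\sigma=\int\nabla f\cdot v_\sigma\,d\gamma=\int x\cdot\nabla G_\sigma(x)\,d\sigma(x)=0 .
\]
Convexity now gives $\int\log f\,d\nu=\int\log f(z+v_\sigma(z))\,d\nu_\sigma(z)\ge\int\log f\,d\nu_\sigma$, as claimed. If $\delta_0$ is an MLE, then $\int\log f\,d\nu\le0$. Hence $\nu_\sigma=\gamma$ and $\sigma=\delta_0$.
\end{proof}

\subsection{A certificate for a single atom}
For compactly supported $\sigma$, set
\[
S(x)=\int\big(e_x(y)-1-x\cdot y\big)\,d\nu(y),\qquad B_\sigma(x)=\int\beta(x\cdot v_\sigma)\,e_x\,d\nu_\sigma\ge0 .
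\]
Since $e_x\circ T_\sigma=e_x\,e^{x\cdot v_\sigma}$, we have the exact identity
\begin{equation}\label{identity}
\int e_x\,d\nu=\int e_x\,d\nu_\sigma+\int(x\cdot v_\sigma)\,e_x\,d\nu_\sigma+B_\sigma(x).
\end{equation}
When $\sigma=\delta_0$ we drop the subscript from $u_\sigma,T_\sigma,v_\sigma,B_\sigma$. Thus $T$ is the optimal map from $\gamma$ to $\nu$. Define the certificate $\Psi(x)=G_{\delta_m}(m+x)-G_{\delta_m}(m)$.

\begin{proposition}\label{prop:cert}
We have $\Psi(x)=\int_0^1D(tx)\,dt/t$, where
\begin{equation}\label{D}
D(x):=\int x\cdot v\,d\rho_x-x\cdot m=S(x)-B(x).
\end{equation}
The measure $\delta_m$ is a minimizer if and only if $\Psi\le0$. Every minimizer satisfies
\begin{equation}\label{intPsi}
\int\Psi(x-m)\,d\sigma_*(x)\ge0 .
\end{equation}
In particular, if $D<0$ on $\R^d\setminus\{0\}$, then $\delta_m$ is the unique minimizer.
\end{proposition}

\begin{proof}
Since $T_{\delta_m}(z)=T(z-m)$, formula \eqref{dG} gives $x\cdot\nabla\Psi(x)=D(x)$. The second expression in \eqref{D} is \eqref{identity} for $\sigma=\delta_0$. The rest follows from Proposition~\ref{prop:opt} and from \eqref{subgrad} based at $\delta_m$.
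\end{proof}

The empirical average $S$ is what decides the same question for the MLE; see Remark~\ref{rem:MLE}. The term $B$ is the penalty described in the introduction.

\section{Exclusion of Distant Atoms}\label{sec:far}

We now show that $D$ is negative outside a fixed ball. We first bound the displacement from below where the data are dense, and then control the influence of the outermost data points.

\subsection{Properties of the sample}
In this section $d\ge4$, (SRC) holds, and $n$ is large. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$ and $\tau$. Let $\varphi$ be the standard normal density on $\R$, and let $\tail(r)=\int_r^\infty\varphi$, so that $\tail(r)\asymp\varphi(r)/(1+r)$ for $r\ge0$. Set
\[
\eps=n^{-2/d},\qquad R=\sqrt{2\log n},\qquad h_r=(n\varphi(r))^{-1/d},\qquad a=(d+2)\frac{\log R}R .
\]
Here $h_r$ is the spacing of the data at radius $r$. Define $r_0$ and $r_1$ by $r_0h_{r_0}=1$ and $n\tail(r_1)=R^{1/8}$. Then
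\begin{equation}\label{radii}
\begin{aligned}
n\varphi(r_0)&\asymp R^d, & r_0&=R-(d+o(1))\tfrac{\log R}R,\\
n\varphi(r_1)&\asymp R^{9/8}, & r_1&=R-(\tfrac98+o(1))\tfrac{\log R}R .
\end{aligned}
\end{equation}

Given a unit vector $\theta$, we use coordinates $z=(z_1,z')$ in an orthonormal basis $\theta_1=\theta,\theta_2,\dots,\theta_d$, and we set $H_{\theta,r}=\{z_1\ge r\}$. A \emph{box} is a product of intervals, possibly unbounded, in some orthonormal basis. Let $\gamma'$ be the standard Gaussian measure on $\R^{d-1}$. Since $\supp\tau_n$ has radius $o(1/R)$, for $0\le r\le R$ and Borel $A\subset\R^{d-1}$ we have
\begin{equation}\label{mun}
\mu_n(H_{\theta,r})\asymp\tail(r),\qquad \mu_n([r,\infty)\times A)\le2\tail(r)\sup_{|\xi|\le1}\gamma'(A+\xi).
\end{equation}

\begin{lemma}\label{lem:sample}
For every $\eta>0$ there is $K\ge1$ with the following property. For each fixed $\delta\in(0,1)$ and all large $n$, with probability at least $1-\eta$, the following hold for all $\theta$ and all $r\in[0,r_1]$.
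\begin{enumerate}[label=(S\arabic*)]
\item $\max_i|Y_i|\le r_1+a$ and $|m|\le Kn^{-1/2}$.
\item $|\nu(Q)-\mu_n(Q)|\le K(1+r)^{1/20}(\tail(r)/n)^{1/2}$ for every box $Q\subset H_{\theta,r}$.
\item At most $C\delta^dn\tail(r)$ data points in $H_{\theta,r}$ lie within distance $\delta h_r$ of another data point in $H_{\theta,r}$.
\end{enumerate}
\end{lemma}

For the rest of the section we work on this event, with the value of $\delta$ chosen in the next proof. All $o(\cdot)$ terms are uniform for fixed $K$. Since $n\tail(r)\ge R^{1/8}$ and $\frac1{20}<\frac1{16}$, the bound in (S2) is $o(\tail(r))$.

\subsection{Transport in the bulk}
A lower bound on $|v|$ would follow by counting points. We need a lower bound on one prescribed component of $v$, so we must rule out cells that are thin in that direction.

\begin{proposition}\label{prop:bulk}
For all $\theta$ and all $2\le r\le r_0$,
\[
\gamma\big(\{z:\ |z_1-r|\le1/r,\ |v_1(z)|\ge ch_r\}\big)\ge c\,\tail(r).
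\]
\end{proposition}

\begin{proof}
Let $Q=[r-\frac1r,r+\frac1r]\times[-1,1]^{d-1}$, and let $Q'$ be the concentric box with half the side lengths. The density of $\gamma$ is comparable to $\varphi(r)$ on $Q$, and $\gamma(Q)\asymp\tail(r)$. Let $\alpha>0$ be a small constant, depending only on $d$.

Set $\ell=\delta h_{r-3/r}$, so that $c\delta h_r\le\ell\le h_r\le1/r$, and let $L\ge2$. Call a data point $y$ with $|y_1-r|\le2/r$ \emph{good} if $|y_j|\le L$ for all $j\ge2$ and no other data point lies within distance $\ell$ of it. Otherwise call it \emph{bad}. By \eqref{mun}, (S2), and (S3), the bad points have $\nu$-measure at most $C(\tail(L-1)+\delta^d+o(1))\tail(r)$. Fix $L$ and $\delta$ so that this is at most $\alpha\tail(r)$, and set $t=\ell/(32d^{3/2}L)$.

It suffices to show that $\gamma(Q\cap\{|v_1|\ge t/4\})\ge\alpha\tail(r)$. Suppose not, and define
\[
\mathcal G=\{z\in Q:\ |v_1(z)|<t/4,\ T(z)\text{ is good}\}.
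\]
Since $T\#\gamma=\nu$, we have $\gamma(Q\setminus\mathcal G)\le2\alpha\tail(r)$. In terms of Lebesgue measure, $|Q\setminus\mathcal G|\le C\alpha|Q'|$.

Let $\hat T_j$ be $T_j$ clipped to the interval $I_j$, where $I_1=[r-\frac2r,r+\frac2r]$ and $I_j=[-L,L]$ for $j\ge2$. It is nondecreasing in $z_j$. Therefore $\Delta_j(z)=\hat T_j(z+t\theta_j)-\hat T_j(z-t\theta_j)$ is nonnegative, and $\int_\R\Delta_j\,dz_j\le2t|I_j|$. The average of each $\Delta_j$ over $Q'$ is thus at most $4Lt$, so $\sum_j\Delta_j\le8dLt$ on at least half of $Q'$. If $\alpha$ is small, this half contains a point $z$ for which $z$, $\tilde z:=z+\frac t2\theta_1$, and all the points $z\pm t\theta_j$ belong to $\mathcal G$. At these points $\hat T=T$.

The convex function $f(\zeta)=u(z+\zeta)-u(z)-T(z)\cdot\zeta$ is nonnegative, and $f(\pm t\theta_j)\le t\Delta_j(z)\le8dLt^2$. Hence $f\le8dLt^2$ on the $\ell^1$ ball of radius $t$, which contains the points $\frac t2\theta_1\pm\frac t2\theta_j$. Comparing $f$ at these points with its tangent plane at $\frac t2\theta_1$ gives $|T_j(\tilde z)-T_j(z)|\le16dLt$ for each $j$. Thus $|T(\tilde z)-T(z)|\le\ell/2$. Since $T(z)$ is good, $T(\tilde z)=T(z)$. But then $v_1(z)-v_1(\tilde z)=t/2$, which contradicts $z,\tilde z\in\mathcal G$.
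\end{proof}

Write $x=\lambda\theta$ with $\lambda\ge0$. We will need a version of $B$ in which the data are truncated at height $r_1$:
\[
s(z)=\lambda\big(\min(T_1(z),r_1)-z_1\big),\qquad \tilde B(x)=\int_{\{z_1\le r_1+a\}}\beta(s)\,d\rho_x .
\]
On the slab in Proposition~\ref{prop:bulk} we have $r_1-z_1\ge h_r$, because $r+2/r\le r_0+2/r_0\le r_1$. Hence $|s|\ge c\lambda h_r$ wherever $|v_1|\ge ch_r$ there. If $\lambda\le r$, then $\lambda h_r\le1$, and $e_x$ varies by a bounded factor on the slab. Consequently,
\begin{equation}\label{Blower}
\min\big(B(x),\tilde B(x)\big)\ge c\,\lambda^2h_r^2\,\frac{\varphi(r-\lambda)}r\qquad\text{whenever }\max(2,\lambda)\le r\le r_0 .
\end{equation}

\subsection{Transport at the edge}
Call $Y_i$ an \emph{outlier} if $\theta\cdot Y_i>r_1$. By (S2), the outliers have $\nu$-measure at most $C\tail(r_1)$, so there are at most $CR^{1/8}$ of them. Define
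\[
\Lambda=e^{\lambda r_1-\lambda^2/2}\,\tail(r_1)\asymp\frac{\varphi(r_1-\lambda)}R,\qquad
J=\lambda a\,\rho_x\big(z_1\le r_1+a,\ T_1>r_1\big).
\]
The term $J$ will bound the error caused by truncation. The next proposition shows that either the cells of the outliers are narrow, so that $J$ is small, or one of them is wide and forces a large displacement beneath it.

\begin{proposition}\label{prop:edge}
If $0\le\lambda\le r_1+2a$, then $J\le C(\log R)^2\Lambda$. If in addition $\lambda\ge0.6R$, then $J=o(\Lambda+\tilde B(x))$.
\end{proposition}

\begin{proof}
Let $U_i=\{z:Y_i\in\partial u(z)\}$ be the convex cell of $Y_i$. Let $A_i\subset\R^{d-1}$ be the projection of $U_i\cap\{z_1\le r_1+a\}$ along $\theta$, and let $A$ be the union of the $A_i$ over all outliers. Fix $a'\ge0$. On $\{z_1\le r_1-a'\}$ we bound $e_x$ by its maximum and use $\gamma(T_1>r_1)\le C\tail(r_1)$. For $r_1-a'\le z_1\le r_1+a$ we use $\varphi(z_1-\lambda)\le Ce^{Ra'}\varphi(r_1-\lambda)$. This gives
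\begin{equation}\label{Jbound}
J\le C\Lambda\log R\,\Big(e^{-\lambda a'}+R(a+a')\,e^{Ra'}\gamma'(A)\Big).
\end{equation}
Taking $a'=0$ proves the first assertion.

Now let $\lambda\ge0.6R$ and $\varrho=R^{-1/4}$. Let $A_i^\circ$ be the set of points whose closed $\varrho$-ball lies in $A_i$. The $\varrho$-neighborhood of the boundary of any convex set has Gaussian measure at most $C\varrho$ \cite[\S3]{BR}. Hence $\gamma'(A_i)\le\gamma'(A_i^\circ)+C\varrho$.

Suppose first that $\gamma'(A_i^\circ)\le\varrho$ for every outlier. Then $\gamma'(A)\le CR^{-1/8}$, and \eqref{Jbound} with $a'=\log R/(16R)$ gives $J=o(\Lambda)$.

Suppose instead that $\gamma'(A_i^\circ)>\varrho$ for some outlier $Y_i$. For
\[
r_1-2R^{-1/2}\le r\le r_1-R^{-1/2},
\]
let $P_r=[r,r+\frac1R]\times A_i^\circ$, so that $\gamma(P_r)\ge c\varrho\tail(r)$. Consider $z\in P_r$ with $|v_1(z)|\le1/R$, and let $y=T(z)$. For each $w\in\R^{d-1}$ with $|w|\le\varrho$, there is $t\le r_1+a$ such that $(t,z'+w)\in U_i$. Monotonicity of $\partial u$ gives
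\[
(y'-Y_i')\cdot w\le(Y_{i,1}-y_1)(t-z_1)\le9/R,
\]
because $0<Y_{i,1}-y_1\le3R^{-1/2}$ and $t-z_1\le3R^{-1/2}$. Hence $|y'-Y_i'|\le9R^{-3/4}$. Thus $y$ lies in a fixed box $Q$, the product of $[r-\frac1R,r+\frac2R]$ and a cube of side $18R^{-3/4}$. Since $n\tail(r)\ge e^{\sqrt R/2}$, \eqref{mun} and (S2) give $\nu(Q)=o(\varrho\tail(r))$.

It follows that $|v_1|>1/R$, and so $|s|\ge0.6$, on at least half of $P_r$ as measured by $\gamma$. Therefore $P_r$ contributes at least $c\varrho\,\varphi(r-\lambda)/R$ to $\tilde B(x)$. This is at least $c\varrho\Lambda$, since
\[
(r-\lambda)^2-(r_1-\lambda)^2=(r_1-r)(2\lambda-r-r_1)\le1 .
\]
There are $\lfloor\sqrt R\rfloor$ such sets $P_r$ with disjoint interiors. Hence $\tilde B(x)\ge cR^{1/4}\Lambda$, and the first assertion gives $J=o(\tilde B(x))$.
\end{proof}

\subsection{Sign of the certificate}

\begin{proposition}\label{prop:far}
There is $\lambda_0=\lambda_0(K,d,\tau)\ge2$ such that, for all large $n$,
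\[
D(x)\le-\eps\exp\big(\min(|x|,R)^2/(2d)\big)\qquad\text{for all }|x|\ge\lambda_0 .
\]
\end{proposition}

\begin{proof}
The right side is at least $-n^{-1/d}$. If $\lambda\ge r_1+2a$, then (S1) gives $\int v_1\,d\rho_x\le-a$, so $D(x)\le-\lambda(a-|m|)\le-1$. Assume from now on that $2\le\lambda\le r_1+2a$.

\emph{Step 1: decomposition.} Let $g(t)=\exp(\lambda\min(t,r_1)-\lambda^2/2)$. By (S1), $v_1\le0$ where $z_1>r_1+a$. Elsewhere we use
\[
\lambda v_1\le e^s-1-\beta(s)+\lambda a\mathbf 1_{\{T_1>r_1\}}.
\]
Since $e^se_x=g(T_1)$ and $\int g(z_1)\,d\gamma=\rho_x(z_1\le r_1)+\Lambda$, integration against $\rho_x$ gives
\[
D(x)\le\int g(y_1)\,d(\nu-\gamma)-x\cdot m+J+\Lambda-\Theta-\tilde B(x),\qquad\Theta:=\rho_x(r_1<z_1\le r_1+a).
\]
As a measure, $g''\le\lambda^2e^{\lambda t-\lambda^2/2}$, so $(g*\varphi)''(t)\le\lambda^2e^{\lambda t}$. Since $\tau_n$ is centered and has radius $O(\sqrt\eps)$, it follows that $\int g\,d(\mu_n-\gamma)\le C\lambda^2\eps$. Next,
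\[
\int g\,d(\nu-\mu_n)=\int_{-\infty}^{r_1}g'(r)\,(\nu-\mu_n)(H_{\theta,r})\,dr .
\]
For $r<0$ the complement of $H_{\theta,r}$ is a box in $H_{-\theta,0}$, so by (S2) these $r$ contribute at most $Kn^{-1/2}$. By (S2) again, the remaining $r$ contribute at most
\[
\mathcal E:=CK\lambda\int_0^{r_1}(1+r)^{-9/20}N(r)\,dr,\qquad N(r):=\frac{\varphi(r-\lambda)}{\sqrt{n\varphi(r)}}=N(2\lambda)\,e^{-(r-2\lambda)^2/4}.
\]
Since $d\ge4$, we have $n^{-1/2}\le\eps$. Thus
\begin{equation}\label{decomp}
D(x)\le CK\lambda^2\eps+\big[\mathcal E+J+\Lambda-\Theta-\tilde B(x)\big].
\end{equation}
By \eqref{radii}, $\Lambda\asymp R^{-7/16}N(r_1)$.

\emph{Step 2: the bracket is at most $-\tilde B(x)/2$, and at most $-(\tilde B(x)+\Lambda)/2$ if $\lambda\ge0.6R$.} There are three ranges.

(a) Let $\lambda_0\le\lambda\le r_0/2$. For $0\le r\le r_0$ we have $h_r^2\ge(n\varphi(r))^{-1/2}$, again because $d\ge4$. So \eqref{Blower} with $r=2\lambda$ gives $\tilde B(x)\ge c\lambda N(2\lambda)$. On the other hand, $\mathcal E\le CK\lambda^{11/20}N(2\lambda)$, and $J+\Lambda\le C(\log R)^2\Lambda=o(N(2\lambda))$. The claim follows if $\lambda_0$ is large.

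(b) Let $r_0/2\le\lambda\le0.6R$. We have
\begin{equation}\label{Ndecay}
N(r_1-t)=N(r_1)\exp\big(-t(2\lambda-r_1)/2-t^2/4\big),
\end{equation}
and $2\lambda-r_1\ge-1$. Hence $\mathcal E\le CKR^{11/20}N(r_1)\le CKR^{79/80}\Lambda$, so that $\mathcal E+J+\Lambda\le R\Lambda$. By \eqref{radii},
\[
\log\frac{\varphi(r_0-\lambda)}{\varphi(r_1-\lambda)}=\Big(1-\frac{2\lambda}{r_0+r_1}\Big)\log\frac{\varphi(r_0)}{\varphi(r_1)}\ge(0.4-o(1))\big(d-\tfrac98\big)\log R .
\]
Since $0.4(d-\frac98)\ge1.15$, \eqref{Blower} with $r=r_0$ gives $\tilde B(x)\ge c\varphi(r_0-\lambda)/R\ge R^{1.1}\Lambda$. The claim follows.

(c) Let $\lambda\ge0.6R$. Now $2\lambda-r_1\ge R/5$, so \eqref{Ndecay} gains a factor $1/R$, and $\mathcal E\le CKR^{-1/80}\Lambda$. Moreover $\Lambda\le\varphi(r_1-\lambda)/r_1$, so
\[
\Theta\ge\varphi(r_1-\lambda)\int_0^ae^{-0.4Rt-t^2/2}\,dt\ge2\Lambda .
\]
The claim follows from Proposition~\ref{prop:edge}.

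\emph{Step 3: conclusion.} If $\lambda\le r_0$, then \eqref{Blower} with $r=\lambda$ gives $\tilde B(x)\ge c\lambda\eps e^{\lambda^2/d}$. The result follows from \eqref{decomp} and Step 2, after enlarging $\lambda_0$. If $r_0\le\lambda\le r_1+2a$, then $\Lambda\ge c/R$, which dominates both $CK\lambda^2\eps$ and $n^{-1/d}$.
\end{proof}

\section{Recovery of a Point Source}\label{sec:point}

It remains to compare $S$ and $B$ on bounded sets. Under (SRC), $\E S(x)=\int\beta(x\cdot\xi)\,d\tau_n(\xi)$. The random function $x\mapsto e_x(Y_1)-1-x\cdot Y_1$ vanishes at the origin together with its gradient. It has bounded second moment in the Sobolev space $H^k$ of any fixed ball, for every $k$. Choosing $k$ so that $H^k\subset C^2$, we obtain, uniformly on bounded sets,
\begin{equation}\label{Snear}
S(x)=\frac\eps2\,x\cdot\Sigma x+\big(o(\eps)+O_P(n^{-1/2})\big)|x|^2 .
\end{equation}
If $\tau=\delta_0$, the central limit theorem in $H^k$ shows that $\sqrt n\,S$ converges in law, in $C^2$ of every ball, to the centered Gaussian field with covariance $\beta(x\cdot\tilde x)$. This field is
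\[
\mathcal Z(x)=\sum_{|\alpha|\ge2}\xi_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},\qquad \xi_\alpha\text{ independent standard normal}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:point}]
By translation, assume $x_0=0$. Then (SRC) holds with $\tau=\delta_0$.

\emph{Part (iii).} Fix $\eta>0$ and work on the event of Lemma~\ref{lem:sample}. Proposition~\ref{prop:far} gives $D(x)<0$ for $|x|\ge\lambda_0$. For $|x|\le\lambda_0$, \eqref{Blower} with $r=\lambda_0$ gives $B(x)\ge c(\lambda_0)\eps|x|^2$, while $S(x)=O_P(n^{-1/2})|x|^2=o_P(\eps)|x|^2$. By Proposition~\ref{prop:cert}, $\liminf p_n\ge1-\eta$.

\emph{Part (ii).} Let $w(x)=|x|^2e^{|x|^2/2}/(1+|x|)$. On the event of Lemma~\ref{lem:sample}, \eqref{Blower} with $r=2\max(1,\lambda)$ gives $\sqrt n\,B\ge c_0w$ on $\{|x|\le\lambda_0\}$. The constant $c_0>0$ does not depend on $\eta$ or $\lambda_0$. By Propositions~\ref{prop:cert} and~\ref{prop:far} and the convergence of $\sqrt n\,S$,
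\[
\liminf p_n\ge p-\eta,\qquad p:=\mathbb P\Big(\sup_{x\ne0}|\mathcal Z(x)|/w(x)<c_0\Big).
\]
Restoring the terms with $|\alpha|\le1$ to $\mathcal Z$ and multiplying by $e^{-|x|^2/2}$ produces a smooth stationary Gaussian field, with covariance $e^{-|x-\tilde x|^2/2}$. By the Borel--Cantelli lemma, this field is almost surely $o(|x|)$ at infinity. Hence $\mathcal Z/w$, in polar coordinates, is a centered Gaussian element of the separable Banach space $C_0([0,\infty)\times\mathbb S^3)$. Such an element gives positive probability to every ball about the origin. Thus $p>0$, and $\liminf p_n\ge p$ since $\eta$ was arbitrary.

For the upper bound, suppose that $\delta_m$ is a minimizer. Then $\Psi$ has a maximum at the origin, so $\tr\nabla^2D(0)=2\tr\nabla^2\Psi(0)\le0$. By \eqref{D}, this reads
\[
\int(|y|^2-4)\,d\nu(y)\le W_2^2(\gamma,\nu).
\]
The left side, multiplied by $\sqrt n$, converges in law to $\mathcal N(0,8)$. The distance $W_2(\gamma,\nu)$ is an $n^{-1/2}$-Lipschitz function of $(Y_1,\dots,Y_n)$, so its variance is at most $1/n$ by the Gaussian Poincar\'e inequality. Together with \eqref{LZ}, this shows that the right side is at most $Cn^{-1/2}$ with probability tending to one. Hence $\limsup q_n\le\mathbb P(\mathcal N(0,8)\le C)<1$.

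\emph{Part (i).} By \eqref{LZ} in dimension three, and by projection in lower dimensions, $W_2^2(\gamma,\nu)=O_P(n^{-2/3})$. With probability tending to one, $\max_i|Y_i|\le2R$, and so $|v(z)|\le2R+|z|$. Fix $x$. Using $\beta(s)\le s^2e^{|s|}$ and splitting the integral at $|z|=2R$, we find
\[
\int_0^1B(tx)\frac{dt}t\le|x|^2\int|v|^2e^{|x|(|v|+|z|)}d\gamma\le|x|^2e^{6R|x|}\,W_2^2(\gamma,\nu)+n^{-4+o(1)}=o_P(n^{-1/2}).
\]
By the central limit theorem, the finite dimensional laws of $\sqrt n\,\Psi$ therefore converge to those of a centered Gaussian field with covariance $\Gamma(x\cdot\tilde x)$, where
\[
\Gamma(t)=\sum_{k\ge2}\frac{t^k}{k^2\,k!}\sim\frac{e^t}{t^2}\qquad\text{as }t\to+\infty .
\]
The correlations between its values at $\lambda\theta,2\lambda\theta,\dots,j\lambda\theta$ tend to zero as $\lambda\to\infty$. Since optimality of $\delta_m$ requires $\Psi\le0$ at all these points, $\limsup q_n\le2^{-j}$ for every $j$.
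\end{proof}

\begin{remark}\label{rem:MLE}
The last step is Hartigan's argument \cite{Har}, which applies to the MLE in every dimension. A Dirac MLE must be $\delta_m$. Lindsay's condition for it is $\int e_x(y-m)\,d\nu\le1$ for all $x$, that is, $S(x)\le\beta(x\cdot m)$. The right side is $O_P(1/n)$, and the values of $\mathcal Z$ at distant points decorrelate. So the probability that a Dirac mass is an MLE tends to zero.
\end{remark}

\section{Resolution Limit}\label{sec:res}

In this section $d\ge5$ and (SRC) holds. We first find the sharp constant in the lower bound for $B$, and then locate the minimizers on both sides of the threshold.

\subsection{Isotropy of the displacement}
Let $\omega=\frac{\mathfrak c_d}d\gamma^{1-2/d}\,dz$, which is $b_d$ times the law $\mathcal N(0,\frac d{d-2}I)$. We compare transport costs under inner variations, using a countable family of bi-Lipschitz maps $F$:
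\begin{itemize}
\item the identity;
\item the maps $\frac12(\id+\Pi_A)$, where $\Pi_A$ is the projection onto $\{|z|\le A\}$ and $A\in\mathbb N$;
\item the maps $z\mapsto z+t\,\theta\int_0^{\theta\cdot z}k$, where $k(r)=\min(e^{\lambda r-\lambda^2/2},A)$, $A\in\mathbb N$, the numbers $\lambda\ge0$ and $|t|<1/A$ are rational, and $\theta$ lies in a countable dense set of directions.
\end{itemize}
For each of them, in probability,
\begin{equation}\label{Flimit}
\eps^{-1}W_2^2(F\#\gamma,F\#\nu)\to d\int|\det\nabla F|^{2/d}\,d\omega .
\end{equation}
Indeed, for samples from $\gamma$ this follows from \eqref{HGT}, because $W_2(F\#\gamma,F\#\nu)$ has variance $O(1/n)$, as in \S\ref{sec:point}. In general we use Talagrand's inequality $W_2^2(\cdot,\gamma)\le2\,{\rm KL}(\cdot|\gamma)$ \cite{Tal}. Since
\[
{\rm KL}(\mu_n|\gamma)\le\chi^2(\mu_n|\gamma)=\iint\beta(\xi\cdot\tilde\xi)\,d\tau_n(\xi)\,d\tau_n(\tilde\xi)=O(\eps^2),
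\]
the data can be coupled with a sample from $\gamma$ so that the two empirical measures are at distance $O_P(\eps)=o_P(\sqrt\eps)$.

By a diagonal argument, there are events of probability tending to one on which each limit \eqref{Flimit} holds uniformly, as does \eqref{Snear} on each ball, with remainder $o(\eps)|x|^2$. We intersect these with the event of Lemma~\ref{lem:sample}. Since $\eta$ is arbitrary, \emph{it suffices to prove Theorem~\ref{thm:res} for a deterministic sequence of samples with these properties, and an arbitrary choice of minimizers.} From now on, constants may depend on $K$.

We will use the following observation twice. If $\sigma=\sigma_n$ has bounded second moments and $W_2(\nu_\sigma,\nu)\to0$, then
\begin{equation}\label{locunif}
v_\sigma\to0\quad\text{locally uniformly}.
\end{equation}
Indeed, the density of $\nu_\sigma$ is locally bounded below, so $v_\sigma\to0$ in $L^2_{\rm loc}$. Monotonicity gives $|v_\sigma(z)|\ge v_\sigma(z_0)\cdot\frac{z-z_0}{|z-z_0|}-|z-z_0|$. Hence a displacement of fixed size at $z_0$ would persist on a cone of fixed size.

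\begin{proposition}\label{prop:iso}
Let $\sigma=\sigma_n$ be compactly supported, with $W_2^2(\nu_\sigma,\gamma)=o(\eps)$. Then, uniformly for bounded $x$,
\[
\int v_\sigma v_\sigma^T\,d\nu_\sigma=\eps\,(b_dI+o(1)),\qquad B_\sigma(x)\ge\frac\eps2\,(b_d-o(1))\,|x|^2 .
\]
\end{proposition}

\begin{proof}
Consider the matrix valued measures $\Omega_n=\eps^{-1}v_\sigma v_\sigma^T\,\nu_\sigma$. By \eqref{Flimit} and the triangle inequality, $\tr\Omega_n(\R^d)\to d\,b_d$, and
\begin{equation}\label{inner}
\liminf\eps^{-1}\int|F\circ T_\sigma-F|^2\,d\nu_\sigma\ge d\int|\det\nabla F|^{2/d}\,d\omega .
\end{equation}

Take first $F=\frac12(\id+\Pi_A)$, which is $1$-Lipschitz. If $|z|\ge6A$, then $|F(y)-F(z)|\le\frac34|y-z|$ for all $y$. Indeed, either $|y-z|\ge4A$, or the segment from $z$ to $y$ stays in $\{|\cdot|\ge2A\}$, where $\|\nabla\Pi_A\|\le\frac12$. Thus \eqref{inner} gives
\[
\tfrac7{16}\limsup\tr\Omega_n(|z|\ge6A)\le d\,\omega(|z|>A).
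\]
So $(\Omega_n)$ is tight. Pass to a subsequence converging narrowly to some $\Omega$.

For a map of the third type,
\[
|F\circ T_\sigma-F|^2=|v_\sigma|^2+(2t\bar k+t^2\bar k^2)(\theta\cdot v_\sigma)^2,
\]
where $\bar k(z)$ is the average of $k$ between $\theta\cdot z$ and $\theta\cdot T_\sigma(z)$. By \eqref{locunif} and tightness, we may replace $\bar k$ by $k=k(\theta\cdot z)$ in the limit. Hence \eqref{inner} becomes
\[
\int(2tk+t^2k^2)\,d(\theta\cdot\Omega\theta)\ge d\int\big((1+tk)^{2/d}-1\big)\,d\omega .
\]
Dividing by $t$ and letting $t\to0$ from both sides gives $\int k\,d(\theta\cdot\Omega\theta)=\int k\,d\omega$. By continuity this holds for all $\theta$ and all $\lambda\ge0$. Letting $A\to\infty$, we obtain
\[
\int e_{\lambda\theta}\,d(\theta\cdot\Omega\theta)=\int e_{\lambda\theta}\,d\omega=b_d\,e^{\lambda^2/(d-2)} .
\]
The case $\lambda=0$ proves the first assertion. For the second, let $x_n=\lambda_n\theta^n\neq0$ with $\lambda_n\to\lambda$ and $\theta^n\to\theta$. By \eqref{locunif}, $\beta(x_n\cdot v_\sigma)=(\frac12+o(1))(x_n\cdot v_\sigma)^2$ on compact sets. Therefore
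\[
\liminf\frac{2B_\sigma(x_n)}{\eps\lambda_n^2}\ge\int e_{\lambda\theta}\,d(\theta\cdot\Omega\theta)\ge b_d .\qedhere
\]
\end{proof}

\subsection{Threshold and covariance}

\begin{proof}[Proof of Theorem~\ref{thm:res}(i)]
By \eqref{Snear} and Proposition~\ref{prop:iso} with $\sigma=\delta_0$,
\[
D(x)\le\frac\eps2\big(x\cdot\Sigma x-b_d|x|^2+o(1)|x|^2\big)<0\qquad\text{for }0<|x|\le\lambda_0 .
\]
The result follows from Propositions~\ref{prop:far} and~\ref{prop:cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}(ii)]
Let $\sigma$ be a minimizer, and set
\[
V=\int xx^Td\sigma,\qquad M=\eps+\tr V,\qquad f=\frac{d\nu_\sigma}{d\gamma}.
\]
Since $|m|=o(\eps)$, it suffices to find the limit of $V/\eps$. We have $W_2(\nu_\sigma,\nu)\le W_2(\gamma,\nu)\to0$. So the second moment $d+\tr V$ of $\nu_\sigma$ tends to $d$. Hence $M\to0$, and \eqref{locunif} holds.

\emph{Step 1: tail bounds.} By \eqref{Snear}, $D(x)\le S(x)\le C\eps|x|^2$ for $|x|\le\lambda_0$. Integrating this and Proposition~\ref{prop:far} along rays gives
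\[
\Psi(x)\le C\eps|x|^2-\frac\eps2\,e^{|x|^2/(8d)}\,\mathbf 1_{\{|x|\ge2\lambda_0\}}\qquad\text{for }|x|\le2R .
\]
By Proposition~\ref{prop:opt} and (S1), $|x-m|\le2R$ on $\supp\sigma$. Thus \eqref{intPsi} yields
\begin{equation}\label{tails}
\int|x|^2e^{c_1|x|^2}d\sigma\le CM,\qquad c_1=\frac1{10d}.
\end{equation}
By Taylor's theorem, $|\gamma(z-x)-\gamma(z)-(x\cdot z)\gamma(z)|\le C|x|^2e^{c_1|x|^2-c_1|z|^2/2}$. Hence
\begin{equation}\label{density}
|f(z)-1|\,\gamma(z)\le CMe^{-c_1|z|^2/2}.
\end{equation}
Also $m\cdot z-M/2\le\log f(z)\le|z|^2/2$, and $\log f\to0$ pointwise. Talagrand's inequality and dominated convergence give
\begin{equation}\label{close}
W_2^2(\nu_\sigma,\gamma)\le2\,{\rm KL}(\nu_\sigma|\gamma)\le2\int(f-1)\log f\,d\gamma=o(M).
\end{equation}
Finally, by Jensen's inequality, Proposition~\ref{prop:opt}, and $u_\sigma(z)\le z\cdot T_\sigma(z)$,
\[
u_\sigma(x)-\frac{|x|^2}2\le G_\sigma(x)\le\int G_\sigma\,d\sigma\le\int u_\sigma\,d\nu_\sigma\le C .
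\]
Since $u_\sigma$ is convex and $u_\sigma(0)=0$, it follows that $|v_\sigma(z)|\le C(1+|z|)$.

\emph{Step 2: the first order condition.} For $x\in\supp\sigma$ we have $\int(x\cdot v_\sigma)e_x\,d\gamma=x\cdot\nabla G_\sigma(x)=0$. Moreover, $\int e_x\,d\nu_\sigma=\int e^{x\cdot\xi}d\sigma(\xi)$, and $\sigma$ has mean $m$. So \eqref{identity} becomes
\begin{equation}\label{onsupp}
S(x)=\int\beta(x\cdot\xi)\,d\sigma(\xi)+B_\sigma(x)+\int(x\cdot v_\sigma)\,e_x\,(f-1)\,d\gamma .
\end{equation}
Fix $A\ge1$. Let $\sigma_A$ be the restriction of $\sigma$ to $\{|x|\le A\}$, and let $V_A=\int xx^Td\sigma_A$. We integrate \eqref{onsupp} against $\sigma_A$. Since $\beta\ge0$, the first term on the right contributes at least
\[
\iint\beta(x\cdot\xi)\,d\sigma_A(x)\,d\sigma_A(\xi)=\sum_{j\ge2}\frac1{j!}\Big|\int x^{\otimes j}d\sigma_A\Big|^2\ge\frac12\tr V_A^2 .
\]
For the last term, note that
\[
\Big|\int x\,e_x(z)\,d\sigma_A(x)\Big|\le|m|+\int_{|x|>A}|x|\,d\sigma+\int|x|\,|e_x(z)-1|\,d\sigma_A\le C_AMe^{(A+1)|z|}.
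\]
By \eqref{density}, \eqref{locunif}, and dominated convergence, that term contributes $o(M^2)$. Using \eqref{Snear} on the left, we arrive at
\begin{equation}\label{first}
\tr V_A^2+2\int B_\sigma\,d\sigma_A\le\eps\tr(\Sigma V_A)+o(M^2).
\end{equation}
By \eqref{tails}, $\tr(V-V_A)\le Ce^{-c_1A^2}M$. For $A$ large we thus have $\tr V_A\ge M/2-\eps$, and \eqref{first} forces $M=O(\eps)$. By \eqref{close}, Proposition~\ref{prop:iso} now applies to $\sigma$. Let $\Xi\succeq0$ be a limit point of $V/\eps$. Dividing \eqref{first} by $\eps^2$, and letting $n\to\infty$ and then $A\to\infty$, we obtain
\begin{equation}\label{compl}
\tr\big[\Xi\,(\Xi-\Sigma+b_dI)\big]\le0 .
\end{equation}

\emph{Step 3: the second order condition.} Let $X\sim\sigma$ and $Z\sim\gamma$ be independent, and let $\zeta=v_\sigma(X+Z)$, so that $X+Z+\zeta$ has law $\nu$. By \eqref{dG} and Proposition~\ref{prop:opt}, $\E[\zeta|X]=0$ and $\E[\zeta Z^T|X]=\nabla^2G_\sigma(X)\preceq0$. Therefore
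\[
\int yy^Td\nu-I\preceq V+\E[\zeta\zeta^T].
\]
The left side is $\nabla^2S(0)=\eps(\Sigma+o(1))$. By Proposition~\ref{prop:iso}, $\Xi':=\Xi-\Sigma+b_dI\succeq0$. Since $\Xi$ and $\Xi'$ are both positive semidefinite, \eqref{compl} gives $\Xi\,\Xi'=0$. Thus $\Sigma-b_dI=\Xi-\Xi'$ is the decomposition into positive and negative parts, and $\Xi=(\Sigma-b_dI)_+$.
\end{proof}

\appendix
\section{Supplementary Material}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
\emph{(S1).} Let $Z\sim\gamma$. By \eqref{radii},
\[
\mathbb P(|Y_1|>r_1+a)\le\mathbb P\Big(|Z|>R+d\,\frac{\log R}R\Big)\le CR^{d-2}R^{-d}/n .
\]
A union bound gives the first claim, and Chebyshev's inequality gives the second.

\emph{A covering.} For each integer $0\le j\le r_1^2$, put $s=\sqrt j$ and cover the unit sphere by at most $C(1+s)^{d-1}$ caps of radius $1/(1+s)$. For each cap, let $E$ be the union of the half-spaces $H_{\theta,s}$ with $\theta$ in the cap. Every $H_{\theta,r}$ with $0\le r\le r_1$ lies in such a set $E$ with $j=\lfloor r^2\rfloor$, and then $\tail(r)\asymp\tail(s)$.

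We claim that $\mu_n(E)\asymp\tail(s)$. The lower bound is \eqref{mun}. For the upper bound, take the center of the cap as the first coordinate direction. If $\xi\in\supp\tau_n$ and $Z+\xi\in E$, then $|Z_1|\ge s-(1+|Z'|)/(1+s)$. Since $\varphi/\tail\le1+s$ on $(-\infty,s]$, this event has probability at most $2\tail(s)\,\E e^{1+|Z'|}$.

\emph{(S2).} The boxes contained in $E$ form a VC class with index bounded in terms of $d$, and with envelope $\mathbf 1_E$. Let $\Delta_E$ be the supremum of $|\nu(Q)-\mu_n(Q)|$ over this class. The maximal inequality for VC classes \cite[Theorems 2.6.7 and 2.14.1]{VW} states that, for each $q\ge1$,
\[
\|\Delta_E\|_{L^q}\le C_q\,n^{-1/2}\,\|\nu(E)^{1/2}\|_{L^q}.
\]
The variable $n\nu(E)$ is binomial, with mean comparable to $n\tail(s)\ge1$. So the right side is at most $C_q(\tail(s)/n)^{1/2}$. Take $q=20(d+2)$. By Markov's inequality and a union bound, (S2) fails with probability at most
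\[
CK^{-q}\sum_{j\ge0}(1+\sqrt j)^{d-1-q/20}\le CK^{-q}.
\]

\emph{(S3).} Fix $E$ and let $\ell=\delta h_{\sqrt{j+1}}$. Call a data point in $E$ \emph{crowded} if another data point in $E$ lies within distance $\ell$ of it. By the Chernoff bound, the number $N$ of data points in $E$ is at most $2n\mu_n(E)$, except with probability $e^{-cn\tail(s)}$. Condition on such a value of $N$. Since $E\subset\{|y|\ge s\}$, these points are independent with density at most $C\varphi(s)/\mu_n(E)$. The expected number of crowded points is therefore at most
\[
CN^2\ell^d\varphi(s)/\mu_n(E)\le C\delta^dn\tail(s).
\]
A ball of radius $\ell$ contains at most $3^d$ points at mutual distances greater than $\ell$. So moving one point changes the number of crowded points by at most $2(1+3^d)$. By the bounded differences inequality, this number exceeds its conditional mean by more than $\delta^dn\tail(s)$ with probability at most
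\[
\exp\big(-c\delta^{2d}n\tail(s)\big)\le\exp\big(-c\delta^{2d}R^{1/8}\big).
\]
There are $O(R^{d+1})$ sets $E$, so (S3) holds with probability tending to one.
\end{proof}

\end{document}
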